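# Unbiased recycling of adaptive Monte-Carlo draws under an arbitrary stopping rule

Claude

*Autonomous unpublished manuscript*

**Abstract** When the number of Monte-Carlo draws is decided from the draws themselves, their mean is biased. In the adaptive estimation of failure probabilities, a common remedy is to discard the draws that served to decide. We consider a stream of i.i.d. draws with finite variance $\sigma^2$, stopped by any known and almost surely finite rule $\tau$, and show that the bias can be removed exactly, at a small cost and without any new draw. An explicit estimator, unbiased whatever the law of the draws, lies within mean square distance $\mathbb E[(4\sigma^2+2v_\tau)/(3\tau)]$ of the sample mean, where $v_\tau$ is an empirical variance. No unbiased estimator satisfies this bound, for all rules and laws, with a factor smaller than $3/4$ in front. The distance is asymptotically negligible when $\tau$ concentrates and a uniform integrability condition holds.

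The inequality extends to U-statistics and applies to each stratum of any two-step stratified design. For a fixed number of strata, it gives an unbiased estimator with the asymptotic variance of the biased recycling ADS-2 estimator. We also construct a three-step design for which no comparable correction exists.

## 1 Introduction

The failure probability $P_f$ of a structure often has to be estimated from a few thousand calls to a costly and irregular code. It is then natural to let the first calls decide where the next ones go. The two-step adaptive directional stratification method (ADS-2) of Munoz Zuniga et al. (2012) [14] does so, and it leads to a dilemma. Its *recycling* estimator averages all the draws and has the smaller asymptotic variance, but it is biased. Its *non-recycling* estimator is unbiased, but leaves out the learning draws. The authors of [14] recommend the second one, since they regard the bias as too hard to correct on a limited budget.

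The same dilemma arises whenever a sample size depends on the data, for instance when a simulation is stopped because its estimated coefficient of variation is small enough. It matters most when many estimates are added, since their fluctuations average out and their biases need not. We therefore look for an estimator meeting four requirements.

**(R1)** It is exactly unbiased, for every law of the draws.

**(R2)** It uses the design as it was run, with no extra call to the code.

**(R3)** It exists for every stopping rule, without any smoothness or symmetry assumption.

**(R4)** Its accuracy is comparable to that of the sample mean, for every rule and every law, and not only asymptotically.

The first three requirements are classical. Girshick et al. (1946) [8] and Blackwell (1947) [3] meet them by conditioning the first draw on a sufficient statistic. This idea was developed for the Wiener process by Ferebee (1983) [7], for group sequential tests by Liu and Hall (1999) [12], and for adaptive allocation by Thompson and Seber (1996) [17] and Bowden and Trippa (2017) [4]. By itself, conditioning only guarantees the accuracy of the draws that are made whatever happens, and there may be just one of them. The resulting estimator can indeed be that poor (section 5.1). Wolfowitz (1947) [18] bounds the variance of unbiased sequential estimators from below.

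Other works keep the sample mean. Nie et al. (2018) [15] and Shin et al. (2021) [16] study its bias and its risk under adaptive sampling. Étoré and Jourdain (2010) [6], Carpentier and Munos (2012) [5] and Morikawa et al. (2026) [13] study how to learn the optimal allocation. Inverse probability weighting, as in Lin et al. (2026) [11], is unbiased, but requires a design randomized with positive probabilities. We know of no earlier result that meets (R1)–(R4) together.

Our main result (proposition 3) does so for a stream of i.i.d. draws with finite variance and a known, almost surely finite stopping rule. In root mean square, the correction that removes the bias is at most about $\sqrt2$ standard errors, a constant that no unbiased estimator can improve by more than 14%. The estimator is built from classical ingredients. What is new is the inequality, which is proved by means of an entropy functional. It also bounds the risk of the classical estimator of [3, 8] for every rule that ignores the order of the draws.

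Section 2 fixes the notation and section 3 treats a single stream. Section 4 returns to stratification, with positive results for two families of designs and an impossibility result for three steps. Section 5 gives two examples, and the proofs are gathered in section 7.

## 2 Preliminary: stratification, stopping rules and reorderings

In directional simulation one writes $P_f=\mathbb E\,\xi(A)$, where $A$ is uniform on the unit sphere of the Gaussian space and $\xi(A)\in[0,1]$ is the conditional failure probability along the direction $A$. If the sphere is cut into $m$ strata of probabilities $\rho_i$, then $P_f=\sum_i\rho_iP_i$, where $P_i$ is the mean of $\xi$ in stratum $i$. Each stratum supplies an independent stream of i.i.d. draws, a draw being a direction together with its response.

We first consider one stream $X_1,X_2,\dots$ of i.i.d. draws, with an unknown law on a measurable space. The target is
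$$\mu=\mathbb E\,\varphi(X_1,\dots,X_r),$$
where $\varphi$ is symmetric, integrable and takes values in $\mathbb R^d$, with Euclidean norm $|\cdot|$. The main case is that of a **mean**: $r=d=1$ and $\varphi=\xi$, where $\xi$ need not be bounded. We then write $\xi_j=\xi(X_j)$ and $\sigma^2=\operatorname{Var}\xi_1$.

A *sample* $S$ is an unordered finite collection of draws, counted with multiplicity, and $S-x$ is $S$ with the draw $x$ removed. We put $S_t=\{X_1,\dots,X_t\}$. For $|S|\ge r$, let $Y(S)$ be the average of $\varphi$ over the subsamples of size $r$, and let $Y_t=Y(S_t)$. Thus $Y_t$ is a U-statistic, and it is the sample mean in the main case.

A *stopping rule* is a sample size $\tau\ge r$ such that the event $\{\tau\le t\}$ is determined by $(X_1,\dots,X_t)$. We make the following assumption throughout.

**(H)** The rule is known, so that it can be replayed on reordered data, and $\tau<\infty$ almost surely.

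The rule may also depend on an observed *seed*, independent of the stream. The seed is then held fixed in all definitions and proofs, and integrated out at the end.

For a sample $S$ of size $t\ge r$, we define:

- $a(S)$, the proportion of the $t!$ orderings of $S$ for which $\tau\ge t$;
- $b(S)$, the proportion for which $\tau>t$.

We have $0\le b\le a\le1$, and $a(S)=1$ if $t=r$. For $t>r$,
$$a(S)=\frac1t\sum_{x\in S}b(S-x).\tag{1}$$
By exchangeability, if $H$ is nonnegative or integrable and is invariant under permutations of $X_1,\dots,X_t$, then
$$\mathbb E[H\mathbf 1_{\tau\ge t}]=\mathbb E[H\,a(S_t)],\qquad \mathbb E[H\mathbf 1_{\tau>t}]=\mathbb E[H\,b(S_t)].\tag{2}$$

## 3 The unbiased recycling estimator

### 3.1 General principle

The idea is to undo the experiment one draw at a time, using only orderings that the rule would have allowed.

**Algorithm 1** (one backward pass)

(a) Start from the observed sample $S=S_\tau$.

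(b) While $|S|>r$, shuffle $S$ uniformly until an ordering is found on which the rule does not stop before $|S|$. Delete the last draw of this ordering.

(c) Return $\varphi(S)$.

The estimator $T$ is the expected output of the algorithm, given the data. Explicitly, $T=Z(S_\tau)$, where $Z(S)=\varphi(S)$ if $|S|=r$, and
$$a(S)\,Z(S)=\frac1{|S|}\sum_{x\in S}b(S-x)\,Z(S-x)\qquad\text{if }|S|>r.\tag{3}$$
When $a(S)=0$, both sides vanish and we set $Z(S)=Y(S)$. This never happens for an observed sample. We write $Z_t=Z(S_t)$.

The estimator has no tuning parameter. It may be viewed as Blackwell's estimator for the randomized rule that continues with probability $b/a$. This reduction to rules depending on a sufficient statistic goes back to Bahadur (1954) [2].

### 3.2 Non-asymptotic properties

The first properties are elementary and are checked in section 7.1.

**Proposition 1**

(a) *$T$ is a convex combination of observed values of $\varphi$, and $\mathbb ET=\mu$.*

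(b) *For every $n\ge r$, $\mathbb E|T-\mu|^2\le\mathbb E|Z_{\tau\wedge n}-\mu|^2$.*

(c) *If the decision to stop at each time $t$ depends only on $S_t$, then $T=\mathbb E[\varphi(X_1,\dots,X_r)\mid\tau,S_\tau]$.*

To compare $T$ with $Y_\tau$, we imagine that the stream goes on after $\tau$. These further draws appear only in the analysis. Let
$$J_{t+1}=\frac1{t+1}\sum_{x\in S_{t+1}}|Y(S_{t+1}-x)-Y_{t+1}|^2,\qquad \Delta_t=\frac43J_{t+1}+\frac23|Y_t-Y_{t+1}|^2 .$$
Both $J_{t+1}$ and $|Y_t-Y_{t+1}|^2$ have expectation $\mathbb E|Y_t-\mu|^2-\mathbb E|Y_{t+1}-\mu|^2$, because $(Y_t)$ is a reverse martingale. Hence $\sum_{t\ge s}\Delta_t$ has expectation $2\,\mathbb E|Y_s-\mu|^2$ for every fixed $s$. The following inequality is proved in section 7.2.

**Proposition 2** *Assume that $\varphi$ is square integrable. For every stopping rule and every $n\ge r$,*
$$\mathbb E|Z_{\tau\wedge n}-Y_{\tau\wedge n}|^2\le\mathbb E\sum_{\tau\le t<n}\Delta_t,\qquad\text{and}\qquad\mathbb E|T-Y_\tau|^2\le\mathbb E\sum_{t\ge\tau}\Delta_t .$$

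For a mean, the right-hand side can be computed. We introduce the empirical variance about the true mean,
$$v_t=\frac1{\max(t-1,1)}\sum_{j=1}^t(\xi_j-\mu)^2 .$$
Our main result is obtained in section 7.3.

**Proposition 3** *Consider a mean with $\sigma^2<\infty$. For every stopping rule satisfying (H), the estimator $T$ is unbiased and*
$$\boxed{\ \mathbb E(T-Y_\tau)^2\le V:=\mathbb E\left[\frac{4\sigma^2+2v_\tau}{3\,\tau}\right].\ }\tag{4}$$
*In particular,*
$$\sqrt{\operatorname{Var}T}\le\sqrt{\mathbb E(Y_\tau-\mu)^2}+\sqrt V,\qquad|\mathbb EY_\tau-\mu|\le\sqrt V .$$

When $v_\tau$ is close to $\sigma^2$, $V$ is about twice the nominal variance $\mathbb E[\sigma^2/\tau]$. The bound involves neither a horizon, nor a minimal sample size, nor a moment of order higher than two.

In the situation of proposition 1(c), $T$ is the classical estimator of [3, 8]. Conditioning it further on $(\tau,Y_\tau)$, as is done in exponential families [7, 12], does not increase its mean square distance to $Y_\tau$. So (4) holds for these estimators too.

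The next statement, proved in section 7.4, shows that (4) is close to optimal among all unbiased estimators.

**Proposition 4** *Let the draws be Bernoulli variables with parameter $\theta$. Let $T'$ denote any estimator that is unbiased for all $\theta\in[0,1]$.*

(a) *If $\tau=1$ when $X_1=0$ and $\tau=n$ otherwise, then at $\theta=1/n$, as $n\to\infty$,*
$$\mathbb E(T'-Y_\tau)^2\ge\left(\tfrac34-o(1)\right)V .$$

(b) *The term $v_\tau$ cannot be dropped. If $\tau$ is the time of the first $1$, truncated at $n\ge2$, then at $\theta=1/n$,*
$$\mathbb E(T'-Y_\tau)^2\ge\frac{n}{4(2+\log n)}\,\mathbb E[\sigma^2/\tau].$$

### 3.3 Asymptotic behavior and computation

When the sample size concentrates, as in the theorem of Anscombe (1952) [1], the correction is negligible. The proof is in section 7.5.

**Proposition 5** *Fix a law with $\sigma^2<\infty$. Let $\tau_n$ be stopping rules, with estimators $T_n$, such that $\tau_n/n\to\pi\in(0,\infty)$ in probability.*

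(a) *If the variables $n(\sigma^2+v_{\tau_n})/\tau_n$ are uniformly integrable, then*
$$n\,\mathbb E(T_n-Y_{\tau_n})^2\to0,\qquad\sqrt n\,(T_n-\mu)\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2/\pi).$$

(b) *This condition holds if $\tau_n\ge cn$ for some $c>0$. In that case we also have $n\,\mathbb E(T_n-Y_{\lceil\pi n\rceil})^2\to0$.*

The recursion (3) runs over all subsamples, but it does not have to be evaluated. A few backward passes per draw are enough for the simulation error to be of the order of $\sigma^2/n$, as shown in section 7.6.

**Proposition 6** *Assume that $\tau\le n$ and that $\varphi$ is square integrable. On average over the data and the shuffles, one pass of algorithm 1 uses at most $n$ shuffles. The mean $\widetilde T$ of $B$ independent passes is unbiased, and*
$$\mathbb E|\widetilde T-T|^2\le\frac{\mathbb E|\varphi-\mu|^2}{B}.$$

A shuffle costs one replay of the rule and no call to the code. For a mean, $B=n^2$ passes add at most $\sigma^2/n^2$ to the variance, at an expected cost of at most $n^3$ replays.

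## 4 Application to adaptive stratification

Let $N_i$ be the number of draws made in stratum $i$, let $\bar Y_i$ be the mean of their responses, and let $\sigma_i^2<\infty$ be the variance of one response. The recycling estimator is $\hat P_r=\sum_i\rho_i\bar Y_i$. We consider two families of known designs, with every $N_i$ almost surely finite.

*Pilot designs.* A fixed number $n_i\ge1$ of draws is made in each stratum. Then $N_i\ge n_i$ is any stopping rule for stream $i$, with the pilots of the other strata as its seed. This family contains every two-step design on fixed strata.

*Sweep designs.* The strata are treated in turn. Here $N_i$ is any stopping rule for stream $i$, with all the draws made in the earlier strata as its seed. This allows for a fixed total budget, and it contains the designs in which each stratum follows its own rule.

In both cases section 3 provides an estimator $T_i$ and a bound $V_i$ for each stratum. We set
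$$\hat P_u=\sum_{i=1}^m\rho_iT_i .$$
Its properties are established in section 7.7.

**Proposition 7**

(a) *For a pilot or a sweep design, $\hat P_u$ is unbiased and $\mathbb E(T_i-\bar Y_i)^2\le V_i$ for every $i$.*

(b) *For a sweep design with any number of strata,*
$$\operatorname{Var}\hat P_u=\sum_i\rho_i^2\operatorname{Var}T_i\le\sum_i\rho_i^2\left(\sqrt{\mathbb E(\bar Y_i-P_i)^2}+\sqrt{V_i}\right)^2 .$$

(c) *Fix the strata and their laws. Consider pilot designs indexed by $n$, such that $N_i\ge cn$ for some $c>0$ and $N_i/n\to\pi_i$ in probability. With $\sigma_\pi^2=\sum_i\rho_i^2\sigma_i^2/\pi_i$,*
$$n\,\mathbb E(\hat P_u-\hat P_r)^2\to0,\qquad n\operatorname{Var}\hat P_u\to\sigma_\pi^2,\qquad\sqrt n\,(\hat P_u-P_f)\xrightarrow{\mathcal L}\mathcal N(0,\sigma_\pi^2).$$

Consider ADS-2 with a uniform pilot, a fixed learning fraction $\gamma_1$, a vanishing conservative allocation and at least one $\sigma_i>0$. It is shown in [14] that $N_i/n$ converges to the solution of the allocation problem constrained by the pilot. Then $\sigma_\pi^2$ is the variance $\sigma^2_{opt_2}$ of [14]. Thus $\hat P_u$ is unbiased for every $n$ and has the asymptotic variance of the recycling estimator, which removes the dilemma of section 1.

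For a sweep design with all $N_i\ge2$, the variance can also be estimated without bias. Let $T_i^{(2)}$ be the estimator of section 3 for $\varphi(x,y)=\xi(x)\xi(y)$. It is unbiased for $P_i^2$, so $\sum_i\rho_i^2(T_i^2-T_i^{(2)})$ is unbiased for $\operatorname{Var}\hat P_u$.

One may hope for a similar result for every adaptive design. This is false as soon as there are three steps. Take two strata of probability $1/2$. The responses $X_j$ of the first are Bernoulli with parameter $\theta$, and those of the second have a law $\nu$ on $[0,1]$. For $n\ge2$, spend a budget of $2n$ draws as follows.

1. Make one draw in each stratum.
2. Bring the second stratum to $n+X_1$ draws.
3. If $X_1=1$ and two responses of the second stratum are equal, spend the rest there. Otherwise, spend the rest in the first stratum.

The following result is proved in section 7.8.

**Proposition 8** *For this design, let $\hat P$ be any function of the observed responses that is unbiased for $P_f$ for all $(\theta,\nu)$. Then, for all $(\theta,\nu)$,*
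$$\operatorname{Var}\hat P\ge\theta(1-\theta)/4 .$$
*However, if $\nu$ has no atom, both strata almost surely receive between $n-1$ and $n+1$ draws, and $\mathbb E(\hat P_r-P_f)^2\le1/(2n-2)$.*

In this example the first stratum decides how much of the second is seen, and the second then acts back on the first. Pilot and sweep designs exclude such a loop.

## 5 Two academic examples

In both examples the responses are Bernoulli with parameter $\theta$, and all the computations are exact.

### 5.1 A rule that depends on the order

Take $\tau=n+X_1$. The sample size reveals $X_1$, so the classical estimator $\mathbb E[X_1\mid\tau,S_\tau]$ equals $X_1$ and has variance $\sigma^2$. In contrast, (3) gives $T=Y_n$ if $\tau=n$, and
$$T=\frac{(n-1)j+1}{n^2}$$
if $\tau=n+1$ and $j$ ones were observed. Its variance is at most $\sigma^2/n$, by proposition 1(b). It is therefore essential that algorithm 1 reshuffles after each deletion.

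### 5.2 Many quadrants

Take $m$ identical strata. In each of them make $n_0$ draws, and go on to $n_1$ draws only if a failure has been seen. The relative bias of $\hat P_r$ is
$$-(1-n_0/n_1)(1-\theta)^{n_0},$$
whatever $m$. For $\theta=10^{-2}$, $n_0=100$ and $n_1=1000$, the failure probability is underestimated by 33%.

By proposition 1(c), $T_i=0$ in an abandoned stratum. In a stratum that ends with $j$ failures,
$$T_i=\frac j{n_1}\left(1-\binom{n_1-j}{n_0}\Big/\binom{n_1}{n_0}\right)^{-1}.$$
The estimator $\hat P_u$ is unbiased, and with these values its coefficient of variation is below $m^{-1/2}$.

## 6 Discussion and conclusion

For a single stream with a known stopping rule, there is little to choose between unbiasedness and the use of all the draws. The correction is at most of the order of the standard error, and it is negligible under the conditions of proposition 5. The same holds stratum by stratum in every two-step design, while a third step can make unbiasedness very costly.

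Some questions remain open. The best factor in front of $V$ in (4) is only known to lie in $[3/4,1]$. Our bounds are in mean square and do not by themselves give sharp finite-sample confidence intervals. For pilot designs that couple a growing number of strata, we do not control the covariances between the $T_i$, so proposition 7(b) is restricted to sweep designs. Finally, removing the bias does not make a poor design efficient. A failure region that is rarely visited still produces a large variance.

## 7 Proofs

### 7.1 Proof of proposition 1

By (1) and (3), when $a(S)>0$, $Z(S)$ is a convex combination of the $Z(S-x)$ for which $b(S-x)>0$. This gives the first assertion of (a), by induction.

Let $\Phi\ge0$ be convex. By Jensen's inequality,
$$a(S)\Phi(Z(S))\le\frac1{|S|}\sum_{x\in S}b(S-x)\Phi(Z(S-x)).$$
Taking $S=S_{t+1}$ and using (2), we get
$$\mathbb E[\Phi(Z_{t+1})\mathbf 1_{\tau>t}]\le\mathbb E[\Phi(Z_t)\mathbf 1_{\tau>t}].$$
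Hence $n\mapsto\mathbb E\Phi(Z_{\tau\wedge n})$ is nonincreasing. The same computation with the identity in place of $\Phi$ gives equalities, so that $\mathbb EZ_{\tau\wedge n}=\mathbb EZ_r=\mu$.

The choice $\Phi(z)=(|z|-K)_+$ shows that $(Z_{\tau\wedge n})_n$ is uniformly integrable. It converges almost surely to $T$, which proves (a). The choice $\Phi(z)=|z-\mu|^2$ and Fatou's lemma give (b).

For (c), write $\mathbf 1_{\tau>t}=\mathbf 1_{\tau\ge t}\,c(S_t)$ with $c\in\{0,1\}$, so that $b=ac$. We claim that
$$\mathbb E[Y_r\mathbf 1_{\tau\ge t}\mid S_t]=a(S_t)Z_t .$$
This is clear for $t=r$. If it holds at $t$, then $\mathbb E[Y_r\mathbf 1_{\tau>t}\mid S_t,X_{t+1}]=b(S_t)Z_t$. Averaging over the choice of the last draw in $S_{t+1}$ and using (3) gives the claim at $t+1$. Multiplying the claim by $1-c(S_t)$ proves (c). □

### 7.2 Proof of proposition 2

Define on $[0,1]$
$$f(u)=-(1-u)\log(1-u),\qquad f(1)=0 .$$
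This function is concave, with $f(0)=0$ and $f'(0)=1$. Hence $\kappa(u)=u/f(u)$ is nondecreasing, from $\kappa(0)=1$ to $\kappa(1)=\infty$.

For $q\in\mathbb R^d$ and $w\ge0$, let $\Psi(q,w)=|q|^2/w$, with $\Psi(0,0)=0$ and $\Psi(q,0)=\infty$ for $q\ne0$. The function $\Psi$ is positively homogeneous, and it is subadditive by the Cauchy–Schwarz inequality.

Put $D=Z-Y$ and define two functions of a sample:
$$F=\Psi\big(aD,f(a)\big),\qquad F^+=\Psi\big(bD,f(b)\big).$$
If $|S|=r$, then $D(S)=0$ and $F(S)=0$. We show that stopping decreases $F$ by at least the squared correction it incurs, and that a further draw increases $F$ only a little.

**(1) Stopping.** If $D\ne0$, then $F=a\kappa(a)|D|^2$ and $F^+=b\kappa(b)|D|^2$. Since $\kappa(a)\ge\kappa(b)\ge1$,
$$F\ge F^++(a-b)|D|^2,\qquad F\ge a|D|^2.\tag{5}$$
These inequalities are trivial if $D=0$.

**(2) One more draw.** Let $|S|>r$, and let $\langle\cdot\rangle$ denote the average over $x\in S$. Put
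$$b_x=b(S-x),\qquad\delta_x=1-b_x,\qquad\eta_x=Y(S-x)-Y(S).$$
Then $\langle\eta_x\rangle=0$ and, by (1), $\bar\delta:=\langle\delta_x\rangle=1-a(S)$.

From (1) and (3), $a(S)D(S)=\langle b_x(D(S-x)+\eta_x)\rangle$. Therefore
$$a(S)D(S)=\langle b_xD(S-x)\rangle-\beta,\qquad\beta:=\langle(\delta_x-\bar\delta)\eta_x\rangle .$$
By the definition of $f$,
$$f(a(S))=\langle f(b_x)\rangle+\mathcal E,\qquad\mathcal E:=\langle\delta_x\log\delta_x\rangle-\bar\delta\log\bar\delta\ge0 .$$
The subadditivity and homogeneity of $\Psi$ now give
$$F(S)\le\langle F^+(S-x)\rangle+\Psi(\beta,\mathcal E).$$

To bound the last term, we use an elementary inequality that also underlies the proof of Pinsker's inequality (Kemperman 1969 [10]):
$$(2u+4)(u\log u-u+1)\ge3(u-1)^2,\qquad u\ge0 .$$
Indeed, the difference of the two sides vanishes at $u=1$ together with its derivative, and its second derivative is $4(\log u+1/u-1)\ge0$.

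If $\bar\delta>0$, we apply this inequality to $u=\delta_x/\bar\delta$ and obtain
$$\mathcal E\ge\left\langle\frac{3(\delta_x-\bar\delta)^2}{4\bar\delta+2\delta_x}\right\rangle .$$
By the Cauchy–Schwarz inequality,
$$|\beta|^2\le\mathcal E\cdot\tfrac13\big\langle(4\bar\delta+2\delta_x)|\eta_x|^2\big\rangle .$$
If $\bar\delta=0$, then $\beta=0$. In both cases,
$$F(S)\le\langle F^+(S-x)\rangle+\tfrac43\,\bar\delta\,\langle|\eta_x|^2\rangle+\tfrac23\,\langle\delta_x|\eta_x|^2\rangle.\tag{6}$$

**(3) Summation.** We take $S=S_{t+1}$ in (6) and compute expectations. By exchangeability and (2),
$$\mathbb E\big[\bar\delta\,\langle|\eta_x|^2\rangle\big]=\mathbb E\big[(1-a(S_{t+1}))J_{t+1}\big]=\mathbb E[\mathbf 1_{\tau\le t}J_{t+1}],$$
$$\mathbb E\langle\delta_x|\eta_x|^2\rangle=\mathbb E\big[(1-b(S_t))|Y_t-Y_{t+1}|^2\big]=\mathbb E\big[\mathbf 1_{\tau\le t}|Y_t-Y_{t+1}|^2\big].$$
Hence $\mathbb EF(S_{t+1})\le\mathbb EF^+(S_t)+\mathbb E[\mathbf 1_{\tau\le t}\Delta_t]$. Combining this with (5) and (2),
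$$\mathbb EF(S_{t+1})+\mathbb E\big[\mathbf 1_{\tau=t}|D(S_t)|^2\big]\le\mathbb EF(S_t)+\mathbb E[\mathbf 1_{\tau\le t}\Delta_t].$$

Since $F(S_r)=0$, all these terms are finite by induction. We sum over $r\le t<n$ and use $\mathbb EF(S_n)\ge\mathbb E[\mathbf 1_{\tau\ge n}|D(S_n)|^2]$, which follows from (5). This gives the first inequality of the proposition. The second follows by Fatou's lemma. □

### 7.3 Proof of proposition 3

Adding a constant to $\xi$ adds the same constant to $Y$ and $Z$, so we may assume that $\mu=0$. Fix $s\ge1$ and put
$$Q=\sum_{j\le s}\xi_j^2,\qquad L=\Big(\sum_{j\le s}\xi_j\Big)^2 .$$
We have
$$J_{t+1}=\frac1{t^2(t+1)}\Big[\sum_{j\le t+1}\xi_j^2-\frac1{t+1}\Big(\sum_{j\le t+1}\xi_j\Big)^2\Big],\qquad Y_t-Y_{t+1}=\frac{Y_t-\xi_{t+1}}{t+1}.$$
Thus, for $t\ge s$,
$$\mathbb E[\Delta_t\mid X_1,\dots,X_s]=\frac{4Q}{3t^2(t+1)}-\frac{2L}{3t^2(t+1)^2}+c_{s,t}\,\sigma^2,$$
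where $c_{s,t}$ is deterministic.

Let $e_s=\sum_{t\ge s}t^{-2}(t+1)^{-2}$, and note that $e_s\le s^{-3}$. Using the identity
$$\frac2{t^2(t+1)}=\frac1{t^2}-\frac1{(t+1)^2}+\frac1{t^2(t+1)^2},$$
we find
$$\mathbb E\Big[\sum_{t\ge s}\Delta_t\,\Big|\,X_1,\dots,X_s\Big]=\frac23\Big[\frac Q{s^2}+(Q-L)e_s\Big]+c_s\sigma^2$$
for a deterministic $c_s$. The left-hand side has expectation $2\sigma^2/s$, and $\mathbb EQ=\mathbb EL=s\sigma^2$. Hence $c_s\sigma^2=4\sigma^2/(3s)$.

If $s=1$, then $Q=L$ and the bracket equals $v_1$. If $s\ge2$, the bracket is at most $Q(s^{-2}+s^{-3})\le v_s/s$. Therefore
$$\mathbb E\Big[\sum_{t\ge s}\Delta_t\,\Big|\,X_1,\dots,X_s\Big]\le\frac{4\sigma^2+2v_s}{3s}.\tag{7}$$

We multiply (7) by $\mathbf 1_{\tau=s}$, take expectations and sum over $s$. Proposition 2 then gives (4). The last two assertions follow from $\mathbb ET=\mu$ and the Minkowski and Jensen inequalities. □

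### 7.4 Proof of proposition 4

(a) Let $g$ be the value of $T'$ when $X_1=0$, and let $h(\theta)=\mathbb E[T'\mid X_1=1]$. Unbiasedness reads $(1-\theta)g+\theta h(\theta)=\theta$. Taking $\theta=0$ gives $g=0$, and then $h(\theta)=1$ for $\theta>0$. Consequently,
$$\mathbb E[T'-Y_\tau\mid X_1=1]=(1-\theta)(1-1/n).$$
At $\theta=1/n$, Jensen's inequality gives $\mathbb E(T'-Y_\tau)^2\ge\theta(1-1/n)^4$.

On the other hand, $v_1=\theta^2$ when $X_1=0$, while $v_n\le2$ and $\sigma^2\le\min(\theta,1/4)$. Hence
$$V\le\frac{4\theta+2\theta^2}3+\frac{5\theta}{3n}=\frac43\,\theta\,(1+O(1/n)),$$
which proves (a).

(b) The possible outcomes have probabilities $\theta(1-\theta)^{t-1}$, for $1\le t\le n$, and $(1-\theta)^n$. These polynomials are linearly independent, so $X_1$ is the only unbiased estimator. The outcome $(0,1)$ alone contributes $\theta(1-\theta)/4=\sigma^2/4$ to $\mathbb E(T'-Y_\tau)^2$. Finally, at $\theta=1/n$,
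$$\mathbb E[1/\tau]\le\theta(1+\log n)+\frac1n=\frac{2+\log n}n .\qquad\square$$

### 7.5 Proof of proposition 5

We take $\mu=0$ and write $\tau$ and $T$ for $\tau_n$ and $T_n$. The norm $\|\cdot\|$ is that of $L^2$.

Let $M_l=\sup_{t\ge l}|Y_t|$. The variables $lM_l^2$ are uniformly integrable. To see this, split $\xi$ into a bounded centered part and a centered part of variance at most $\varepsilon$. By Doob's inequality for reverse martingales, the contribution of the first part to $\sqrt l\,M_l$ is bounded in $L^4$, and that of the second has $L^2$ norm at most $2\sqrt\varepsilon$.

(a) Fix $\alpha\in(0,1)$ and put $k=\lceil(1-\alpha)\pi n\rceil$ and $l=\lceil(1+\alpha)\pi n\rceil$. We apply proposition 2 with horizon $l$. On $\{\tau<k\}$ we use (7), and on $\{\tau\ge k\}$ we bound the sum by $\sum_{k\le t<l}\Delta_t$. This gives
$$\|Z_{\tau\wedge l}-Y_{\tau\wedge l}\|^2\le\epsilon_n:=\mathbb E\Big[\mathbf 1_{\tau<k}\frac{4\sigma^2+2v_\tau}{3\tau}\Big]+2\sigma^2\Big(\frac1k-\frac1l\Big).$$
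Since $\mathbb P(\tau<k)\to0$, the uniform integrability assumption gives
$$\limsup_n n\epsilon_n\le\frac{4\alpha\sigma^2}{\pi(1-\alpha^2)} .$$

On $\{\tau\le l\}$ we have $T=Z_{\tau\wedge l}$. Proposition 1(b) therefore implies
$$\|T\mathbf 1_{\tau>l}\|\le\|Z_l\mathbf 1_{\tau>l}\|\le\sqrt{\epsilon_n}+\|M_l\mathbf 1_{\tau>l}\| .$$
It follows that
$$\|T-Y_\tau\|\le2\sqrt{\epsilon_n}+2\|M_l\mathbf 1_{\tau>l}\| .$$
The last term is $o(n^{-1/2})$, because $\mathbb P(\tau>l)\to0$. Letting $\alpha\to0$ proves that $n\|T-Y_\tau\|^2\to0$.

Next, on $\{k\le\tau\le l\}$,
$$|Y_\tau-Y_{\lceil\pi n\rceil}|\le2\max_{k\le t\le l}|Y_t-Y_l| .$$
By Doob's inequality, the right-hand side has norm at most $4\sigma(1/k-1/l)^{1/2}$. Letting $\alpha\to0$ again, we obtain
$$\sqrt n\,(Y_\tau-Y_{\lceil\pi n\rceil})\to0\quad\text{in probability}.\tag{8}$$
The central limit theorem for $Y_{\lceil\pi n\rceil}$ completes the proof of (a).

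(b) If $\tau\ge cn$, then $n\sigma^2/\tau$ is bounded and
$$\frac{nv_\tau}\tau\le2n\sum_{j\ge1}\frac{\xi_j^2}{\max(j,cn)^2}.$$
The right-hand side is a weighted sum of identically distributed integrable variables, with bounded total weight. It is therefore uniformly integrable.

Moreover, $|Y_\tau|\le M_{\lceil cn\rceil}$. The squares of the variables in (8) are thus uniformly integrable, and (8) holds in $L^2$. □

### 7.6 Proof of proposition 6

On $\{\tau\ge t\}$, let $\widetilde S_t$ be the sample of size $t$ visited by the pass. We show by downward induction that, for every $h\ge0$ and $r\le t\le n$,
$$\mathbb E[h(\widetilde S_t)\mathbf 1_{\tau\ge t}]=\mathbb E[h(S_t)a(S_t)].\tag{9}$$

For $t=n$, this is (2). From a sample $S$ of size $t+1$, the pass deletes $x$ with probability $b(S-x)/((t+1)a(S))$. So (9) at $t+1$ and exchangeability give
$$\mathbb E[h(\widetilde S_t)\mathbf 1_{\tau>t}]=\mathbb E[h(S_t)b(S_t)].$$
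Adding $\mathbb E[h(S_t)\mathbf 1_{\tau=t}]=\mathbb E[h(S_t)(a-b)(S_t)]$ yields (9) at $t$.

Given the current sample $S$, step (b) uses $1/a(S)$ shuffles on average. Taking $h=\mathbf 1_{a>0}/a$ in (9) shows that each size $t$ costs at most one shuffle in expectation.

At $t=r$, (9) shows that the output has the law of $\varphi(X_1,\dots,X_r)$. Given the data, the outputs of the $B$ passes are i.i.d. with mean $T$. Their expected conditional variance is at most $\mathbb E|\varphi-\mu|^2$, and the result follows. □

### 7.7 Proof of proposition 7

In both families, the seed of stratum $i$ is observed and is independent of stream $i$. Proposition 3 then gives (a).

In a sweep design, $T_i$ is a function of the draws made in strata $1,\dots,i$. Its conditional mean given the draws made in strata $1,\dots,i-1$ is $P_i$. The variables $T_i-P_i$ are therefore orthogonal, and (b) follows from proposition 3.

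For (c), let $Y_i^*$ be the mean of the first $\lceil\pi_in\rceil$ responses of stream $i$. By proposition 5, both $T_i-\bar Y_i$ and $T_i-Y_i^*$ are $o(n^{-1/2})$ in $L^2$. The $Y_i^*$ are independent and $m$ is fixed, which gives the three limits. □

### 7.8 Proof of proposition 8

Let $\mu_\nu$ be the mean of $\nu$. Let $g_x(\theta,\nu)$ be the expectation of $\hat P$ when $X_1$ is set equal to $x$. Unbiasedness reads
$$\theta\,g_1(\theta,\nu)+(1-\theta)\,g_0(\theta,\nu)=\frac{\theta+\mu_\nu}2.\tag{10}$$

Suppose first that $\nu$ is supported on at most $n$ points. If $X_1=1$, a tie is certain and no further draw is made in the first stratum. So $g_1$ does not depend on $\theta$. Taking $\theta=1$ in (10) gives $g_1=(1+\mu_\nu)/2$, and hence $g_0=\mu_\nu/2$ for $\theta<1$.

Now fix $\theta\in(0,1)$. When $X_1=0$, exactly $n$ draws are made in the second stratum. There is therefore a symmetric function $h$ on $[0,1]^n$, not depending on $\nu$, such that
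$$g_0(\theta,\nu)-\frac{\mu_\nu}2=\int h\,d\nu^{\otimes n}\qquad\text{for every }\nu .$$

We follow the argument of Halmos (1946) [9]. For $\nu=\sum_{j\le n}p_j\delta_{y_j}$, the integral is a homogeneous polynomial of degree $n$ in $(p_1,\dots,p_n)$. It vanishes on the simplex, so it is the zero polynomial. Its coefficient of $p_1\cdots p_n$ is $n!\,h(y_1,\dots,y_n)$. Thus $h=0$ everywhere.

It follows that $g_0=\mu_\nu/2$ for every $\nu$, and $g_1=(1+\mu_\nu)/2$ by (10). Hence
$$\operatorname{Var}\hat P\ge\operatorname{Var}\mathbb E[\hat P\mid X_1]=\frac{\theta(1-\theta)}4 .$$
This bound is trivial for $\theta\in\{0,1\}$.

If $\nu$ has no atom, then $N_1=n-X_1$ and $N_2=n+X_1$ almost surely. Each $N_i$ takes at most two values, both at least $n-1$, and $\sigma_i^2\le1/4$. So $\mathbb E(\bar Y_i-P_i)^2\le1/(2n-2)$ for $i=1,2$. The same bound holds for $\hat P_r$ by convexity. □
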